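# Hölder Exponents of Parametric Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear complementarity problems of order $n$ whose matrix and right-hand side depend affinely on $d$ parameters. If the matrix is constant, or if all components of the right-hand side are free parameters, then lower semicontinuity of the solution set map around a point of its graph is known to imply the pseudo-Lipschitz property. Without these restrictions the implication survives for $d=1$. For fixed $d\ge2$ only a Hölder estimate remains, and we show that the worst exponent has the exact order $n^{-d}$. This order is attained by monotone problems with a unique, continuous solution. For growing $d$ two regimes appear. For continuous single-valued maps the worst exponent is $2^{-\Theta(n)}$ whenever $d\ge n/4$. For lower semicontinuous maps it is $n^{-\Theta(d)}$ for $2\le d\le n^{2-\epsilon}$ with fixed $\epsilon>0$, and $2^{-\Omega(n^2)}$ for $d\ge n^2/400$.

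## 1 Introduction

The local behaviour of the solutions of a linear complementarity problem is well understood in two situations. In the first, only the right-hand side moves. In the second, the matrix may move too, but every component of the right-hand side is an independent parameter (cf. [2], [3], [10], [12]). We consider, without either restriction, the problem

$$\mathcal P(\lambda)\qquad x\ge0,\quad q(\lambda)+K(\lambda)x\ge0,\quad x'(q(\lambda)+K(\lambda)x)=0,$$

where $x\in R^n$ and $\lambda\in R^d$. Its solution set is denoted by $\Psi(\lambda)$. We call the problem *affine* if $q(\cdot)$ and $K(\cdot)$ are affine, and *monotone* if every $K(\lambda)$ is positive semidefinite (not necessarily symmetric).

Our starting point is formed by three statements in Tammer's paper [12].

- If all components of $q$ are independent parameters, then lower semicontinuity around a point of the graph, the pseudo-Lipschitz property and strong regularity are equivalent. This theorem of Dontchev and Rockafellar [3] is Theorem 3.1 of [12].
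- If $K$ is constant and $q$ is affine, then the first two properties are still equivalent ([12], Proposition 3.1.3).
- For arbitrary locally Lipschitz data, a locally single-valued and continuous solution map is claimed to be Lipschitz ([12], Proposition 3.1.4).

We determine how far these statements extend. The first fails if a single component of $q$ is tied to the parameters of the matrix, even for uniquely solvable monotone problems. The second extends to affine matrices for one parameter, but not for two. The third is false as stated. For affine problems, what remains in each case is a Hölder estimate whose exponent depends only on $n$ and $d$.

In section 2 we give two small examples and state the bounds for this exponent. In section 3 we construct the extremal problems. In section 4 we prove the upper bounds and compare them with the known effective Łojasiewicz inequalities.

All norms are maximum norms, $\mathcal B$ is the closed unit ball, $e_j$ is a unit vector and $t^+=\max\{t,0\}$. The *row* of the variable $x_i$ is the expression $(q(\lambda)+K(\lambda)x)_i$. For $I\subseteq\{1,\dots,n\}$, the polyhedron $P^I(\lambda)$ consists of the solutions whose rows vanish on $I$ and whose variables vanish outside $I$. Thus $\Psi(\lambda)=\bigcup_I P^I(\lambda)$. The graph $\operatorname{gph}\Psi$ is closed.

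## 2 Local properties and their exponents

**Definition 2.1** *Let $(\lambda^0,x^0)\in\operatorname{gph}\Psi$ and $0<\alpha\le1$. We say that one of the following properties holds at $(\lambda^0,x^0)$ if it holds for some neighbourhoods $U$ of $\lambda^0$ and $V$ of $x^0$.*

**(L)** *For each $(\lambda,x)\in(U\times V)\cap\operatorname{gph}\Psi$ we have $\operatorname{dist}(x,\Psi(\lambda'))\to0$ as $\lambda'\to\lambda$.*

**(C)** *The map $\lambda\mapsto\Psi(\lambda)\cap V$ is single-valued and continuous on $U$.*

**(H$_\alpha$)** *There is a constant $c$ with $\Psi(\lambda)\cap V\subseteq\Psi(\lambda')+c\|\lambda-\lambda'\|^\alpha\mathcal B$ for all $\lambda,\lambda'\in U$.*

Property (L) is lower semicontinuity around the point, and (H$_1$) is the pseudo-Lipschitz (Aubin) property. Clearly (C) implies (L). Under (C), property (H$_\alpha$) is Hölder continuity of the solution function near $\lambda^0$. Hence (C) and (H$_1$) together are strong regularity in the sense of [12].

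**Lemma 2.1** *Let $\Omega$ be the set of all $(\varepsilon,a,u)\in R^3$ with $\varepsilon>0$, or with $\varepsilon\ge-1/2$ and $u\le0$. On $\Omega$ the problem with the data*

$$K=\begin{pmatrix}\varepsilon&1\\-1&1\end{pmatrix},\qquad q=\begin{pmatrix}-a\\u\end{pmatrix}\tag{1}$$

*has exactly one solution, and this solution is continuous on $\Omega$. If $\varepsilon>0$ and $a,u\ge0$, then $x_1\ge\min\{u,a/\varepsilon\}$, and $x_1=a/\varepsilon$ whenever $a/\varepsilon\le u$.*

**Proof:** The second complementarity condition means $x_2=(x_1-u)^+$. The function $f(t)=\varepsilon t+(t-u)^+$ is strictly increasing and unbounded on $[0,\infty)$. Hence $x_1=0$ if $a\le f(0)$, and otherwise $x_1$ is the unique root of $f(t)=a$. Since $f(t)=\varepsilon t$ on $[0,u]$, the last assertion follows. The bound $x_1\le|u|+2|a|$, uniqueness and closedness of the graph give continuity. q.e.d.

**Example 1:** In (1) put $\varepsilon=u=\lambda_1$ and $a=\lambda_2$. This affine problem with $n=d=2$ satisfies (C) at the origin. For small $s>0$ we have $x_1(s,0)=0$ and $x_1(s,s^2)=s$. Hence (H$_\alpha$) fails for every $\alpha>1/2$.

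**Example 2:** In (1) put $u=t$, $\varepsilon=\exp(-1/t^2)$ and $a=\varepsilon t\sin^2(\exp(1/|t|))$, with $\varepsilon=a=0$ for $t=0$. The data are of class $C^\infty$, the problem is monotone, and (C) holds at the origin. For $t>0$ we have $x_1=t\sin^2(\exp(1/t))$, so (H$_\alpha$) fails for every $\alpha>0$.

**Remark 2.1** *Both examples contradict Proposition 3.1.4 of [12]. Its proof uses the Lipschitz continuity of the vertices of the feasible polyhedron. This is available only where the basis matrix is regular, and a basis used arbitrarily near to $\lambda^0$ may be singular at $\lambda^0$. In Example 1 such a basis gives $x_1=\lambda_2/\lambda_1$.*

From now on all problems are affine. Let $\kappa_L(n,d)$ be the infimum of all $\kappa\ge1$ such that (L) implies (H$_{1/\kappa}$) for every affine problem of order $n$ with $d$ parameters and every point of its graph. Define $\kappa_C(n,d)$ in the same way with (C) in place of (L).

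Then $\kappa_C\le\kappa_L$. Both numbers are nondecreasing in $n$ and $d$, because we may append unused parameters and variables $x_i$ with the row $x_i+1$.

**Theorem 2.1** *For affine problems the following statements hold.*

1. *If $d=1$, then (L) implies (H$_1$).*
2. *If $d\ge2$ and $n\ge2d$, then $\kappa_C(n,d)\ge2\lfloor n/(2d)\rfloor^{d}+1$.*
3. *If $d\ge2$, then $\kappa_L(n,d)\ge\lfloor n/(10\sqrt d)\rfloor^{d-1}$.*
4. *$\kappa_L(n,d)\le4(8n+8)^{\min\{d,\,n^2+n\}}$.*
5. *$\kappa_C(n,d)\le(54n/\delta)^\delta$, where $\delta=\min\{d,2n\}$.*

Together with monotonicity in $d$ this gives the following orders of growth.

**Corollary 2.1** *As $n\to\infty$ we have:*

1. *For fixed $d\ge2$, both $\kappa_C(n,d)$ and $\kappa_L(n,d)$ are $\Theta(n^d)$.*
2. *$(n/(3d))^d\le\kappa_C(n,d)\le(54n/d)^d$ for $2\le d\le n/4$, and $\kappa_C(n,d)=2^{\Theta(n)}$ for $d\ge n/4$.*
3. *For fixed $\epsilon>0$, $\kappa_L(n,d)=n^{\Theta(d)}$ uniformly for $2\le d\le n^{2-\epsilon}$.*
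4. *$2^{\Omega(n^2)}\le\kappa_L(n,d)\le2^{O(n^2\log n)}$ for $d\ge n^2/400$.*

Thus, with many parameters, lower semicontinuous maps can be much less regular than any continuous single-valued one. Statements 2 and 3 of Theorem 2.1 are proved in section 3, and Statements 4 and 5 in section 4.

**Proof of Statement 1:** Write $t$ for the parameter and let $\lambda^0=0$. Take a closed cube $V$ around $x^0$ for which (L) holds. Consider an index set $I$ and $n$ of the constraints of $P^I(t)\cap V$ whose determinant does not vanish identically. Cramer's rule gives a rational function of $t$.

Choose $t_0>0$ so small that on $(0,t_0]$ none of these determinants vanishes, and each of these functions lies in $P^I(t)\cap V$ either always or never. The functions of the first kind are bounded and rational, so they extend to Lipschitz functions on $[0,t_0]$. For each $I$ take their convex hull, and let $\Psi_+(t)$ be the union of these hulls.

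The map $\Psi_+$ is Lipschitz on $[0,t_0]$ in the Hausdorff metric, and $\Psi_+(t)=\Psi(t)\cap V$ for $t>0$. By (L) and closedness of the graph,

$$\Psi(0)\cap\operatorname{int}V\subseteq\Psi_+(0)\subseteq\Psi(0).$$

Hence $\Psi(t)\cap\operatorname{int}V\subseteq\Psi(t')+c|t-t'|\mathcal B$ for $t,t'\in[0,t_0]$. The same argument applies to the left of $0$. For parameters of opposite signs we shrink the neighbourhoods and pass through $t=0$. q.e.d.

## 3 Lower bounds

The first construction inserts into Lemma 2.1 a coefficient $\varepsilon(\lambda)$ which vanishes only at the origin, but is extremely small along a curve.

**Theorem 3.1** *Let $d\ge2$, $k\ge1$ and $n=2dk-d+2$. There is a monotone affine problem of order $n$ with $d$ parameters which has the following properties.*

1. *Let $\|\lambda\|\le1$, and let $p\in R^n$ satisfy $\|p\|\le1$ and $p_2=0$. Then the problem with the data $q(\lambda)+p$ and $K(\lambda)$ has exactly one solution, and this solution is continuous in $(\lambda,p)$.*
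2. *For $p=0$, property (H$_\alpha$) fails at the solution for $\lambda=0$ whenever $\alpha>1/(2k^d+1)$.*

**Proof:** We begin with a mixed problem. It has two nonnegative variables $x_1,x_2$ and free variables $r_j,\eta_{jl},\mu_{jl}$, where $1\le j\le d$ and $1\le l\le k-1$. The row of a free variable is required to vanish. We use the abbreviations $\eta_{j0}=x_1$, $\mu_{jk}=-r_j$ and $\lambda_{d+1}=0$, and the Kronecker symbol $\delta_{j1}$. The rows are

$$\begin{array}{c|l}
x_1& x_2+\sum_j(\lambda_{j+1}r_j+\lambda_j\mu_{j1})\\
x_2& x_2-x_1+\lambda_1\\
\eta_{jl}&\lambda_j\mu_{j,l+1}-\mu_{jl}\\
\mu_{jl}&\eta_{jl}-\lambda_j\eta_{j,l-1}\\
r_j& r_j-\lambda_{j+1}x_1+\lambda_j\eta_{j,k-1}+\delta_{j1}.
\end{array}$$

There are $n$ variables. The matrix is affine in $\lambda$. It is the sum of a skew-symmetric matrix and a diagonal matrix with entries $0$ and $1$, so it is positive semidefinite.

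Put $B_j(\lambda)=\lambda_{j+1}-\lambda_j^k$ for $1\le j\le d$. For $p=0$ the equations give successively

$$\eta_{jl}=\lambda_j^lx_1,\qquad r_j=B_jx_1-\delta_{j1},\qquad\mu_{jl}=-\lambda_j^{k-l}r_j.$$

The row of $x_1$ becomes $x_2+\sum_jB_jr_j$. For general $p$ the same elimination adds terms which are linear in $p$, polynomial in $\lambda$ and independent of $x_1,x_2$. We arrive at problem (1) with

$$\varepsilon=\sum_{j=1}^dB_j(\lambda)^2,\qquad a=B_1(\lambda)+\ell(\lambda)'p,\qquad u=\lambda_1,$$

where $\ell$ is a vector of polynomials. If $\varepsilon=0$, then $\lambda_d=\lambda_{d-1}=\dots=\lambda_1=0$, so $u=0$. By Lemma 2.1 the mixed problem has exactly one solution, and it is continuous in $(\lambda,p)$.

Choose a constant $C$ larger than the norm of this solution for all $\|\lambda\|,\|p\|\le1$. Replace every free variable by $x_i-C$ with a new variable $x_i\ge0$. This gives an affine problem of the standard form with the same matrix. The shifted solution solves it. It is isolated, because every nearby solution has positive new variables and therefore solves the mixed problem. The solution set of a problem with a positive semidefinite matrix is convex ([2], Theorem 3.1.7). This proves Statement 1.

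Now let $p=0$, $N=k^d$ and $s\downarrow0$. Put

$$\lambda=(s,s^k,\dots,s^{k^{d-1}}),\qquad\lambda'=\lambda+s^{2N+1}e_2.$$

At $\lambda$ we have $B=(0,\dots,0,-s^N)$, hence $a=0$ and $x_1=0$. At $\lambda'$ we have $a=s^{2N+1}$, $\varepsilon=s^{2N}(1+o(1))$ and $u=s$. Lemma 2.1 gives $x_1\ge s/2$ there for small $s$. Since $\|\lambda-\lambda'\|=s^{2N+1}$, Statement 2 follows. q.e.d.

The order in Theorem 3.1 is at most $2dk$. Taking $k=\lfloor n/(2d)\rfloor$ proves Statement 2 of Theorem 2.1.

**Remark 3.1** *In Theorem 3.1 all components of $q$ except $q_2=\lambda_1$ may be regarded as independent parameters. Thus the hypothesis of the Dontchev–Rockafellar theorem cannot be weakened by even one component. After such a weakening no Hölder exponent independent of $n$ remains, although the problem is monotone and uniquely solvable.*

The preceding problem spends about $2k$ variables on each power $\lambda_j^k$. If several solutions are allowed, different branches of the solution set can use the same variables for different powers. We arrange the parameters in a square array, and each branch selects one entry.

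**Theorem 3.2** *Let $d\ge2$, $k\ge1$ and $m=\lceil\sqrt d\,\rceil$. There is an affine problem of order $(2k+4)m+10$ with $d$ parameters such that $(0,0)\in\operatorname{gph}\Psi$, (L) holds at $(0,0)$, and (H$_\alpha$) fails there for every $\alpha>1/(1+k+\dots+k^{d-1})$.*

**Proof:** *The problem.* Put $\lambda_0=1/2$ and fix a surjection $j:\{1,\dots,m\}^2\to\{0,\dots,d-1\}$. We use the following variables and rows, where $1\le a,b\le m$ and $0\le l\le k$:

$$\begin{array}{c|cccc}
\text{variable}&\xi&\sigma&\pi_a\text{ and }Y_{la}&\beta_b\\\hline
\text{row}&0&\sigma-\lambda_d&\sum_{a'\ne a}\pi_{a'}&\sum_{b'\ne b}\beta_{b'}
\end{array}$$

Write $y_l=\sum_aY_{la}$. In addition we impose the constraints

$$\begin{aligned}
&\textstyle\sum_a\pi_a=\sigma,\qquad\sum_b\beta_b=\sigma,\\
&y_0\le\sigma,\qquad y_0\le\lambda_d\xi+\sigma-\lambda_d,\qquad y_k\ge\lambda_d\sigma,\\
&\textstyle y_{l+1}\le\sum_a\lambda_{j(a,b)}Y_{la}+\sigma-\beta_b\qquad(0\le l<k,\ 1\le b\le m),\\
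&\textstyle y_k+\sigma-\beta_b\ge\sum_a\lambda_{j(a,b)+1}\pi_a\qquad(1\le b\le m).
\end{aligned}\tag{2}$$

These are $km+m+7$ inequalities $g_i\ge0$, linear in the variables and with coefficients affine in $\lambda$. To impose them, give each $g_i$ a new variable $v_i$ with the row $g_i$. Add one more variable $v_0$ with the row $-v_0-\sum_iv_i$. This last row forces all new variables to be zero. The total number of variables is $(2k+4)m+10$.

*The solutions.* Let $\|\lambda\|<1/2$. We describe the solutions with $\xi\le1$. In every solution $\sigma=\lambda_d^+$.

If $\lambda_d\le0$, then (2) gives $\pi=\beta=0$ and successively $y_0=\dots=y_k=0$. The solutions are exactly the points with $0\le\xi\le1$ and all other variables zero.

Let $\lambda_d>0$. By complementarity there is a pair $(a,b)$ with $\pi=\sigma e_a$, $\beta=\sigma e_b$ and $Y_{la'}=0$ for $a'\ne a$. With $j=j(a,b)$, the constraints (2) imply

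$$y_0\le\sigma\xi,\qquad y_{l+1}\le\lambda_jy_l\quad(0\le l<k),\qquad y_k\ge\sigma\max\{\lambda_{j+1},\lambda_d\}.\tag{3}$$

Conversely, for $\xi\le1$ and $y\ge0$, (3) implies $y_l\le2^{-l}\sigma$. All remaining inequalities in (2) then hold. So (3) describes the branch $(a,b)$ exactly.

The last inequality in (3) gives $y_k>0$. Hence $\lambda_j$, $\xi$ and all $y_l$ are positive on the branch. It follows that a value $\xi\in[0,1]$ occurs in a solution if and only if

$$\xi\ge\gamma(\lambda):=\min_{0\le j<d,\ \lambda_j>0}\ \frac{\max\{\lambda_{j+1},\lambda_d\}}{\lambda_j^k}.$$

All variables other than $\xi$ are at most $\lambda_d$.

*The function $\gamma$.* For $0<s\le1$ define $s_0=1/2$ and $s_{j+1}=s\,s_j^k$. This sequence is nonincreasing. We claim that, for $\lambda_d>0$,

$$\lambda_d<s_d\quad\Longrightarrow\quad\gamma(\lambda)<s.\tag{4}$$

Suppose that $\lambda_d<s_d$ and $\gamma(\lambda)\ge s$. If $\lambda_j\ge s_j$ for some $j<d$, then $\max\{\lambda_{j+1},\lambda_d\}\ge s_{j+1}$, and hence $\lambda_{j+1}\ge s_{j+1}$. Starting from $\lambda_0=s_0$ we obtain $\lambda_d\ge s_d$, a contradiction. By (4), $\gamma(\lambda)\to0$ uniformly as $\lambda_d\downarrow0$.

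*Property (L).* Consider a solution with $\xi<1$ at a parameter with $\|\lambda\|<1/2$.

If $\lambda_d>0$, multiply $\xi$ by $\tau^{k+2}$ and $y_l$ by $\tau^{k+1-l}$, where $\tau>1$ is close to $1$. All inequalities in (3) become strict, so they persist for all $\lambda'$ near $\lambda$, with $\sigma=\lambda'_d$. Letting $\tau\downarrow1$ proves lower semicontinuity at this solution.

If $\lambda_d\le0$, let $\lambda'\to\lambda$. For $\lambda'_d\le0$ the same point is a solution. For $\lambda'_d>0$ take a solution whose first variable is $\max\{\xi,\gamma(\lambda')\}$. In this case $\lambda'_d\to0$, so by (4) these solutions converge to the given one. Thus (L) holds.

*The exponent.* Let $s\downarrow0$, and put $\lambda=(s_1,\dots,s_{d-1},0)$ and $\lambda'=(s_1,\dots,s_d)$. Then $0\in\Psi(\lambda)$. Since $\gamma(\lambda')=s$, we have $\operatorname{dist}(0,\Psi(\lambda'))\ge s$. On the other hand,

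$$\|\lambda-\lambda'\|=s_d\le s^{1+k+\dots+k^{d-1}}.$$

This proves the last assertion. q.e.d.

For $d\ge2$ we have $2\le m\le\sqrt{2d}$. So for $k\ge2$ the order in Theorem 3.2 is at most $6.5\,km\le10k\sqrt d$. Taking $k=\lfloor n/(10\sqrt d)\rfloor$ proves Statement 3 of Theorem 2.1, which is trivial if $k\le1$.

## 4 Upper bounds

We show that a suitable modulus of continuity satisfies an algebraic equation of small degree. For this we need the multihomogeneous Bézout theorem [9]. Let the unknowns of a square polynomial system be split into groups of sizes $n_1,n_2,n_3$. Let the $i$-th equation have degrees at most $d_{i1},d_{i2},d_{i3}$ in these groups. Then the number of isolated complex solutions is at most the coefficient of $a^{n_1}b^{n_2}c^{n_3}$ in $\prod_i(d_{i1}a+d_{i2}b+d_{i3}c)$.

Let $\lambda\in R^d$, $z\in R^M$, $x\in R^p$ and $\omega,h\in R$, where $p=0$ is allowed. Fix $D\ge1$. We call a real polynomial in these variables *admissible* if it has degree at most $D$ in $\lambda$ and joint degree at most $1$ in $(z,x,\omega)$.

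**Lemma 4.1** *Let $E$ be a finite union of sets, each described by finitely many weak or strict inequalities for admissible polynomials. Suppose that $(\lambda,z,\omega)$ is bounded on $E$. Put*

$$v(x,h)=\sup\{\omega:(\lambda,z,x,\omega,h)\in E\text{ for some }\lambda,z\},\qquad N=(2D)^d\binom{2d+2M+1}{d}.$$

*Then there are a nonzero real polynomial $G(x,h)$ and finitely many nonzero real polynomials $P_l(x,\omega,h)$, each of degree at most $N$ in $(x,\omega)$, with the following property. If $v(x,h)$ is finite and $G(x,h)\ne0$, then $P_l(x,v(x,h),h)=0$ for some $l$.*

**Proof:** It suffices to treat a single system of inequalities $g_i\le0$ or $g_i<0$. Put $w=(\lambda,z)$, $y=(x,\omega)$ and $r=d+M$. We include among the inequalities those of a box $\|(w,\omega)\|\le C$. Consider the perturbed polynomials

$$g_i^\theta=g_i+\theta_i^0+(\theta_i^1)'w.$$

Here $\theta$ collects all $\theta_i^0$ and $\theta_i^1$. These polynomials are again admissible.

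*Step 1: the critical system.* Fix a set $S$ of $m$ indices, $1\le m\le r+1$, and an index $i_0\in S$. Let $Z$ be the set of all complex points $(w,\mu,y,h,\theta)$ with

$$g_i^\theta=0\quad(i\in S),\qquad\sum_{i\in S}\mu_i\nabla_wg_i^\theta=0,\qquad\mu_{i_0}=1.\tag{5}$$

The first $m+r$ equations can be solved polynomially for $\theta_{i_0}^1$ and the $\theta_i^0$, $i\in S$. Let $T$ be the number of coordinates of $(y,h,\theta)$. Then $Z$ is isomorphic to an affine space of dimension

$$r+(m-1)+T-(m+r)=T-1.$$

Let $Z'$ be the Zariski closure of the projection of $Z$ to the coordinates $(y,h,\theta)$. It is irreducible. If $\dim Z'\le T-2$, then a nonzero polynomial which does not contain $\omega$ vanishes on $Z'$.

Otherwise $Z'$ is the zero set of an irreducible polynomial $F$. Let $\nu$ be its degree in $y$. We claim that $\nu\le N$, and may assume $\nu\ge1$. Since $\dim Z=\dim Z'$, the fibres of the projection are finite and nonempty outside a subvariety $Z''\subset Z'$ of dimension at most $T-2$.

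For generic $(h,\theta)$, the polynomial $F(\cdot,h,\theta)$ is squarefree of degree $\nu$, and the slice of $Z''$ is empty or has codimension at least two in the $y$-space. So a generic line $y=y^0+\tau y^1$ misses this slice and meets the slice of $Z'$ in $\nu$ distinct points. After substituting this line, (5) has finitely many solutions, and at least $\nu$.

The unknowns form the groups $\lambda$, $(z,\tau)$ and $(\mu_i)_{i\ne i_0}$. The equations have the following degree bounds in these groups:

- the $m$ equations $g_i^\theta=0$ have degrees $(D,1,0)$;
- the $M$ equations with derivatives in $z$ have degrees $(D,0,1)$;
- the $d$ equations with derivatives in $\lambda$ have degrees $(D-1,1,1)$.

Hence $\nu$ is at most the coefficient of $a^db^{M+1}c^{m-1}$ in

$$(Da+b)^m(Da+c)^M((D-1)a+b+c)^d.$$

Choose the $d$ factors which supply $a$. Among the other factors, only those of the last kind leave a choice. The coefficient is therefore at most $\binom{m+M+d}{d}D^d2^d\le N$, as claimed.

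We do this for all $S$ and $i_0$, and pass to a nonzero real or imaginary part of each polynomial. We obtain a finite family $\mathcal F$ of nonzero real polynomials in $(y,h,\theta)$, each of which is free of $\omega$ or has degree at most $N$ in $y$. Suppose that at a real point the gradients $\nabla_wg_i^\theta$ of the active constraints are linearly dependent. A minimal dependent subset gives a solution of (5), so some $F\in\mathcal F$ vanishes at $(y,h,\theta)$.

*Step 2: removal of the perturbation.* Choose a real $\theta^*$ such that $(\theta^*)_i^0+((\theta^*)_i^1)'w<0$ for all $i$ and $\|w\|\le C$, and such that no $F(\cdot,\cdot,\theta^*)$, $F\in\mathcal F$, is the zero polynomial. This is possible because the first condition defines a nonempty open set. Let $\bar\theta$ have $\bar\theta_i^0=1$ for the strict inequalities, and all other entries zero. Put $\theta=\eta\bar\theta+\varepsilon\theta^*$.

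Fix $(x,h)$ with $v(x,h)$ finite. Let $v_{\eta,\varepsilon}$ be the maximum of $\omega$ subject to $g_i^\theta\le0$ for all $i$. For small $\eta>0$ the feasible set with $\varepsilon=0$ is nonempty and compact, and $v_{\eta,0}\to v(x,h)$ as $\eta\downarrow0$. For small $\varepsilon>0$ the feasible sets contain the one with $\varepsilon=0$, and they are closed and uniformly bounded. Hence $v_{\eta,\varepsilon}\to v_{\eta,0}$ as $\varepsilon\downarrow0$.

At a maximizer the Fritz John conditions hold. The multipliers of the constraints cannot all vanish, and the objective does not depend on $w$. Thus the active gradients with respect to $w$ are dependent, and

$$F(x,v_{\eta,\varepsilon},h,\eta\bar\theta+\varepsilon\theta^*)=0\quad\text{for some }F\in\mathcal F.$$

Each $F(y,h,\eta\bar\theta+\varepsilon\theta^*)$ is a nonzero polynomial in $(y,h,\eta,\varepsilon)$. Take its lowest nonzero coefficient with respect to $\varepsilon$, and then the lowest nonzero coefficient of the result with respect to $\eta$. Call this nonzero polynomial $F^\flat(y,h)$. It does not depend on the point $(x,h)$ fixed above.

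Letting first $\varepsilon\downarrow0$ and then $\eta\downarrow0$, along subsequences on which $F$ is fixed, we get $F^\flat(x,v(x,h),h)=0$ for some $F$. Let $G$ be the product of the $F^\flat$ arising from polynomials free of $\omega$, and let the $P_l$ be the others. q.e.d.

The next lemma turns the degree bound into an estimate which is uniform in $x$.

**Lemma 4.2** *In the situation of Lemma 4.1, let $X\subset R^p$ be a closed cube with nonempty interior, and let $h_0>0$. Suppose that $v$ is finite and continuous on $X\times[0,h_0]$, that $v(x,0)=0$, and that $|v(x,h)-v(x',h)|\le2\|x-x'\|$ there. Then $v(x,h)\le ch^{1/N}$ on $X\times[0,h_0]$ for some constant $c$.*

**Proof:** By continuity, $\prod_lP_l(x,v(x,h),h)=0$ on all of $X\times[0,h_0]$. Divide each $P_l$ by the largest possible power of $h$, and put $Q_l=P_l(\cdot,\cdot,0)$. These are nonzero polynomials of degree at most $N$. Since $v$ is bounded,

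$$\min_l|Q_l(x,v(x,h))|\le c_1h\qquad(x\in X,\ 0<h\le h_0).\tag{6}$$

Let $v(x^*,h)>0$ and put $s=c_2v(x^*,h)$. The constant $c_2\in(0,1/4]$ is chosen so small that $s$ never exceeds $1$ or the side length of $X$. Take a cube $X'\subseteq X$ of side $s$ containing $x^*$. On $X'$ we have $v(x,h)\ge2s$.

By the intermediate value theorem, every point of the cube $W=X'\times[s,2s]$ has the form $(x,v(x,h'))$ with $0<h'\le h$. Hence (6) gives $\min_l|Q_l|\le c_1h$ on $W$.

Now map the unit cube onto $W$ by a dilation and a translation. A translation does not change the terms of highest degree. So each transformed polynomial $\tilde Q_l$ has a coefficient of modulus at least $c_3s^N$, with $c_3>0$ independent of $W$.

Consider all tuples $(\tilde Q_l)$ of polynomials of degree at most $N$ whose coefficient vectors have norm $1$. On this compact set the maximum of $\min_l|\tilde Q_l|$ over the unit cube is continuous. It is positive, because finitely many proper algebraic sets do not cover a cube. So it has a positive lower bound. We conclude that $c_4s^N\le c_1h$ with a constant $c_4>0$, which is the assertion. q.e.d.

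**Proof of Statement 4 of Theorem 2.1:** After a linear change of the parameters, the data depend on at most $n^2+n$ of them. It therefore suffices to prove the bound $4(8n+8)^d$.

Assume (L) at $(\lambda^0,x^0)$, and put $\Phi(\lambda,x)=\operatorname{dist}(x,\Psi(\lambda))$. Choose $\rho>0$ and a closed cube $U$ centred at $\lambda^0$ such that (L) holds on $U\times(x^0+3\rho\mathcal B)$ and $\Phi(\lambda,x^0)\le\rho$ on $U$. Let $X=x^0+\rho\mathcal B$.

On $U\times X$ we have $\Phi\le2\rho$, and the distance is attained in $x^0+3\rho\mathcal B$. Hence $\Phi$ is upper semicontinuous there by (L). It is lower semicontinuous because the graph is closed. Moreover, $\Phi$ is Lipschitz in $x$ with constant $1$.

Let $U'$ be the cube concentric with $U$ and of one third of its size, and let $h_0$ be the side length of $U'$. For $e\in\{\pm e_1,\dots,\pm e_d\}$ put

$$v(x,h)=\max_{\lambda\in U'}\big(\Phi(\lambda+he,x)-\Phi(\lambda,x)\big),\qquad(x,h)\in X\times[0,h_0].$$

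This function has the continuity properties required in Lemma 4.2. It is the supremum of $\omega$ over the set $E$ given by

$$\lambda\in U',\quad0\le z\le2\rho,\quad|\omega|\le2\rho+1,\quad\Phi(\lambda,x)\le z,\quad\Phi(\lambda+he,x)>z+\omega.$$

We check that $E$ has the form required in Lemma 4.1. The inequality $\Phi(\lambda,x)\le t$ says that, for some $I$, the system

$$\xi\in P^I(\lambda),\qquad\|\xi-x\|\le t$$

is solvable. This system has the form $A(\lambda)\xi\le b(\lambda,x,t)$, where $A$ has $n$ columns and $A,b$ are affine.

By Farkas' lemma, such a system is unsolvable if and only if some minimal dependent set of rows of $A$ has a positive dependence $u$ with $u'b<0$. By Cramer's rule, this is decided by the signs of the minors of $(A,b)$. These minors have degree at most $n+1$ in $\lambda$ and joint degree at most $1$ in $(x,t)$.

So Lemma 4.1 applies with $D=n+1$, $M=1$ and $p=n$. It gives

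$$N=(2n+2)^d\binom{2d+3}{d}\le4(8n+8)^d.$$

We apply Lemma 4.2 for each $e$ and change one coordinate of the parameter at a time. This yields

$$\Phi(\lambda',x)\le\Phi(\lambda,x)+c\|\lambda-\lambda'\|^{1/N}\qquad(\lambda,\lambda'\in U',\ x\in X).$$

For $x\in\Psi(\lambda)\cap X$ this is (H$_{1/N}$). q.e.d.

**Proof of Statement 5 of Theorem 2.1:** Assume (C). Choose closed cubes $U$ and $V$, centred at $\lambda^0$ and $x^0$, such that $\Psi(\lambda)\cap V=\{x(\lambda)\}$ on $U$ with $x(\cdot)$ continuous. Let $U'$, $h_0$ and $e$ be as above. Fix an index $i$ and $h\in[0,h_0]$, and consider the maximum of $x_i(\lambda+he)-x_i(\lambda)$ over $\lambda\in U'$.

This maximum is attained on a face of $U'$ of dimension $\delta=\min\{d,2n\}$. Indeed, let $\lambda$ be a maximizer, and put $\xi=x(\lambda)$ and $\xi'=x(\lambda+he)$. Consider all $\tilde\lambda\in U'$ for which the two vectors

$$q(\tilde\lambda)+K(\tilde\lambda)\xi\qquad\text{and}\qquad q(\tilde\lambda+he)+K(\tilde\lambda+he)\xi'$$

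have the same values as at $\lambda$. For these points $x(\tilde\lambda)=\xi$ and $x(\tilde\lambda+he)=\xi'$, so they are maximizers too. They form the intersection of $U'$ with an affine subspace of codimension at most $2n$. A vertex of this intersection lies on a face of dimension at most $\delta$.

For each face $U''$ of dimension $\delta$, let $v(h)$ be the maximum over $U''$. This function is continuous and vanishes at $0$. It is the supremum of $\omega$ subject to

$$\lambda\in U'',\quad\xi\in\Psi(\lambda)\cap V,\quad\xi'\in\Psi(\lambda+he)\cap V,\quad\omega=\xi'_i-\xi_i.$$

Using the polyhedra $P^I$, we see that Lemma 4.1 applies with $\delta$ parameters, $z=(\xi,\xi')$, $M=2n$, $D=1$ and $p=0$. It gives

$$N=2^\delta\binom{4n+2\delta+1}{\delta}\le2^\delta\binom{9n}{\delta}\le(54n/\delta)^\delta.$$

Apply Lemma 4.2 for all faces, all $i$ and all $e$. Changing one coordinate at a time shows that $x(\cdot)$ is Hölder continuous on $U'$ with exponent $1/N$. q.e.d.

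**Remark 4.1** *The bounds for $\kappa_C$ match up to a factor $2^{O(\min\{d,n\})}$, and those for $\kappa_L$ match up to a constant factor for fixed $d$. For growing $d$ we have not determined $\kappa_L$ up to a factor $2^{O(d)}$. For $d$ of order $n^2$, a factor $\log n$ remains between our bounds for $\log\kappa_L$.*

We close with a comparison to earlier work. Robinson [11] gave a strongly convex quadratic program with two parameters whose minimizer is not Lipschitz (see also [8]). The truncated quotient in Example 1 is taken from his example. His multipliers are not unique, however, so the associated complementarity problem does not satisfy (C). Hölder estimates for primal solutions under second order conditions or strong monotonicity are given in [4] and [13]. Our upper bounds need neither assumption and concern all variables.

The existence of some Hölder exponent for an affine problem follows from the Łojasiewicz inequality. The best general effective version known to us is due to Basu and Mohammad-Nezhad [1]. It bounds the Łojasiewicz exponent by $(8D)^{2(r+7)}$ for descriptions of degree $D$ in $r$ variables. Applied directly to our problem, it gives $\kappa_C\le O(n)^{4d+14}$. For $\kappa_L$ the point $x$ must be included among the variables, and it gives only $n^{O(n+d)}$. Theorem 2.1 replaces both bounds by the exact order $n^d$ for fixed $d\ge2$.

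Three ingredients are borrowed. The polynomials $\lambda_{j+1}-\lambda_j^k$ are the standard extremal example for effective Łojasiewicz inequalities (cf. [1], [6], [7]). Bounding the algebraic degree of an optimal value by a deformation and a multihomogeneous Bézout number follows Jeronimo, Perrucci and Tsigaridas [5]. The estimate on small cubes in Lemma 4.2 is an elementary inequality of Remez type.
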